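# A short proof of the limit theorem for distributed estimation and classification with a known binary offset

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider $N$ sensors that observe a common scalar parameter in independent Gaussian noise of equal variance, with an asymptotic fraction $p<1/2$ of them adding a known offset. Chiuso, Fagnani, Schenato and Zampieri introduced an estimator of the parameter and of the sensor types that can be computed by gossip. They showed that, with probability exponentially close to one, it agrees with the maximum likelihood (ML) estimator on all but an arbitrarily small fraction of the sensors. Their theorem assumes two conditions on a limit function, which they checked numerically and in the small noise limit. We give a short proof based on a single counting function and a single concentration estimate. We also show that the two conditions hold for every noise level and every $p\in(0,1/2)$, so that in this range they can be dropped.

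## I. INTRODUCTION

Gossip protocols allow a network to compute averages through pairwise exchanges [2]. This suffices for many linear estimation problems, but not when each node must also recover a discrete quantity of its own. A basic example, studied by Chiuso, Fagnani, Schenato and Zampieri [1], has $N$ sensors with measurements

$$y_i=\theta+T_i+v_i. \tag{1}$$

Here $\theta\in\mathbb R$ is common to all sensors, $T_i\in\{0,1\}$ is the type of sensor $i$ (for instance, working or faulty), and the $v_i$ are independent $\mathcal N(0,\sigma^2)$ variables.

In [1] the ML problem is reduced to minimizing a random function $F_N$ of the number of sensors labeled 1. An approximate ML (AML) estimator is then obtained by letting each sensor inspect one increment of $F_N$. The main theorem there [1, Corollary 12] assumes that the asymptotic fraction $p$ of sensors of type 1 is below $1/2$ and that the limit $\mathcal F$ of the rescaled $F_N$ satisfies two conditions. It concludes that the relevant local minima of $F_N$ cluster around one point and include a global minimum, so that AML and ML nearly coincide. The proof, the only one we know of, estimates central and extreme order statistics separately, and then establishes uniform approximations both for $F_N$ and for its increments.

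Our proof approximates neither order statistics nor values of $F_N$. It uses one counting function $g_N$, whose signs determine the local minima of $F_N$ and whose integrals constrain the global ones. Two facts about its limit $g$ then suffice. By convexity, $g$ has a single zero in the relevant range. By the symmetry of the noise, $g$ satisfies a reflection inequality that keeps the global minimum in that range. The same two facts prove the conditions on $\mathcal F$ for all $\sigma>0$ and $0<p<1/2$, a question left open in [1].

The problem belongs to the theory of clustering on the line. Hartigan [3] and Bharath, Pozdnyakov and Dey [4] study the optimal two-means split of a sample, assuming that the population split is unique. Several of our ingredients are borrowed. The estimators, the functions $F_N$ and $\mathcal F$, and the plan of locating local minima through the signs of the increments come from [1]. Minimizing over the labels before the location is the usual treatment of $k$-means [5], and Fagnani, Fosson and Ravazzi [6] use it for sensors that differ in variance rather than in offset. The formula it yields here is a Moreau envelope [7]. Our concentration estimate is the classical proof of the Glivenko–Cantelli theorem combined with Hoeffding's inequality [8]. What we add are the two facts about $g$ and the reduction of the theorem to them.

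Section II recalls the model and the ML estimator. Section III recalls the decentralized estimator and introduces $g_N$. Section IV studies the limit and states the main result, Section V treats other noise laws, and Section VI concludes. All proofs are collected in the Appendix, and they use no result of [1].

## II. THE MODEL

Throughout, $N\ge2$ and $\sigma>0$. The types in (1) are deterministic and unknown. Writing $w(T):=\sum_iT_i$, we assume as in [1] that

$$p_N:=\frac{w(T)}{N}\longrightarrow p\in[0,1/2). \tag{2}$$

No rate of convergence is required. Let $\bar y$ be the mean of the measurements, put $\eta_i:=y_i-\bar y$, and let $\eta_{[1]}<\dots<\eta_{[N]}$ be these numbers in increasing order. They are almost surely distinct. The sensor that holds $\eta_{[j]}$ is said to have rank $j$.

### A. The maximum likelihood estimator

The ML estimator minimizes $\sum_i(y_i-\theta-T_i)^2$ over $\theta$ and $T$. For a candidate $T$ with $w(T)=w$, the best $\theta$ is $\bar y-w/N$, and the resulting cost is

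$$\sum_i\eta_i^2+w-\frac{w^2}{N}-2\sum_iT_i\eta_i .$$

The ones should therefore be placed on the $w$ largest $\eta_i$, and it remains to minimize

$$F_N(w):=w-\frac{w^2}{N}-2\sum_{j>N-w}\eta_{[j]},\qquad w=0,\dots,N. \tag{3}$$

If $\hat w$ is a global minimum point of $F_N$, then for the sensor $i$ of rank $N-w$,

$$\hat T_i^{ML}=1\iff w<\hat w, \tag{4}$$

and $\hat\theta^{ML}=\bar y-w(\hat T^{ML})/N$.

## III. A DECENTRALIZED ESTIMATOR

Put $x_w:=(w+\frac12)/N$ for integer $w$. The increments of $F_N$ are

$$\Delta(w):=F_N(w+1)-F_N(w)=2\left(\tfrac12-x_w-\eta_{[N-w]}\right),\qquad 0\le w<N. \tag{5}$$

They are almost surely nonzero, and we discard the exceptional null event. The sensor $i$ of rank $N-w$ can evaluate $\Delta(w)$ once it knows its rank and $\bar y$. The AML estimator of [1] is defined by

$$\hat T_i^{AML}=1\iff \Delta(w)<0\ \text{ and }\ w<N/2, \tag{6}$$

and $\hat\theta^{AML}=\bar y-w(\hat T^{AML})/N$. Its computation by gossip is described in [1] and plays no role below.

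Our analysis rests on the function

$$g_N(x):=\frac1N\left|\{i:\eta_i>\tfrac12-x\}\right|-x,\qquad x\in\mathbb R. \tag{7}$$

It has a simple meaning. If a fraction $x$ of the sensors is believed to be of type 1, then $\theta$ is estimated by $\bar y-x$, and type 1 is the better fit exactly when $\eta_i>\frac12-x$. Thus $g_N(x)$ is the fraction so labeled minus the fraction presumed.

*Lemma 1:*

(i) For $0\le w<N$, the numbers $\Delta(w)$ and $g_N(x_w)$ have opposite signs.

(ii) If $\hat w$ is a global minimum point of $F_N$, then $\int_x^{\hat w/N}g_N(r)\,dr\ge0$ for every $x\in\mathbb R$.

## IV. THE LIMIT BEHAVIOR

Let $\xi_i:=T_i+v_i$, and let $\Phi_\sigma$ be the distribution function of $v_i$. The limiting distribution function of the $\xi_i$ and its tail are

$$F_\xi(t):=(1-p)\Phi_\sigma(t)+p\,\Phi_\sigma(t-1),\qquad G(t):=1-F_\xi(t).$$

The deterministic counterpart of $g_N$ is

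$$g(x):=G(c-x)-x,\qquad\text{where } c:=p+\tfrac12. \tag{8}$$

The theorem of [1] is phrased in terms of the continuous function

$$\mathcal F(\omega):=-\omega^2+\omega+2p\omega-2\int_{1-\omega}^1F_\xi^{-1}(t)\,dt,\qquad\omega\in[0,1],$$

and its hypotheses are the following.

(a) $\min_{[0,1/2]}\mathcal F<\min_{[1/2,1]}\mathcal F$.

(b) $\mathcal F$ has exactly one local minimum point in $[0,1/2]$.

### A. The analysis of the functions $g$ and $\mathcal F$

*Lemma 2:* Let $0<p<1/2$.

(i) There is $\bar\omega\in(p,1/2)$ such that $g>0$ on $[0,\bar\omega)$ and $g<0$ on $(\bar\omega,c]$.

(ii) $g(c+r)+g(c-r)\le-p$ for every $r\in\mathbb R$.

This lemma also decides when the hypotheses of [1] are satisfied.

*Proposition 3:* If $0<p<1/2$, then (a) and (b) hold, and the point in (b) is $\bar\omega$. If $p=0$, then (a) fails.

*Remark:* The argument of [1] needs $\mathcal F'$ to stay away from zero outside a neighborhood of $\bar\omega$ in $(0,1/2]$. Condition (b) alone leaves room for a stationary point that is not an extremum. Lemma 2 excludes such points, because $\mathcal F'$ has the sign of $-g$.

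### B. The concentration results

We use Hoeffding's inequality [8]: if $Z$ is the average of $N$ independent random variables with values in $[0,1]$, not necessarily identically distributed, then $\mathbb P(|Z-\mathbb EZ|>\alpha)\le2e^{-2N\alpha^2}$ for all $\alpha>0$. It gives the only probabilistic estimate we need.

*Lemma 4:* For every $\varepsilon>0$ there is $J>0$ such that, for all large $N$,

$$\mathbb P\Big(\sup_{x\in\mathbb R}|g_N(x)-g(x)|>\varepsilon\Big)\le e^{-JN}.$$

Call $w$ a local minimum point of $F_N$ if no neighbor of $w$ in $\{0,\dots,N\}$ gives a smaller value. Let $S_N$ be the set of local minimum points with $w\le N/2$, and let $S_N^{\rm glob}$ be the set of those that are global minimum points. Our main result is the following.

*Theorem 5:* Assume (1) and (2) with $\sigma>0$ and $0<p<1/2$, and let $\bar\omega$ be as in Lemma 2. For every $\delta>0$ there is $J_\delta>0$ such that, for every $N\ge2$, the following hold together with probability at least $1-2e^{-J_\delta N}$:

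(i) $S_N/N\subseteq[\bar\omega-\delta,\bar\omega+\delta]$;

(ii) every global minimum point of $F_N$ lies in $S_N$, and in particular $S_N^{\rm glob}\neq\emptyset$;

(iii) $\frac1N\sum_i|\hat T_i^{AML}-\hat T_i^{ML}|\le2\delta$ and $|\hat\theta^{AML}-\hat\theta^{ML}|\le2\delta$.

The exponent $J_\delta$ may depend on $\sigma$ and on the sequence $(p_N)$. The theorem contains [1, Corollary 12] together with its consequence [1, Eq. (28)]:

*Corollary 6:* Assume (1), (2), (a) and (b). Then the conclusions of Theorem 5 hold, with $\bar\omega$ the local minimum point in (b).

*Remark:* Agreement with ML does not mean consistency. For $0<p<1/2$, Theorem 5 and $\bar y\to\theta+p$ show that both estimators of $\theta$ converge in probability to $\theta+p-\bar\omega<\theta$. This is an instance of the asymptotic bias of classification ML described by Bryant and Williamson [9].

## V. GENERALIZATION

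The proofs use little about the Gaussian law. Suppose that the $v_i$ are i.i.d. with a continuous even density $f$ that is strictly decreasing on $[0,\infty)$, and that $\mathbb Ee^{\lambda|v_i|}<\infty$ for some $\lambda>0$. Read "ML" as "least squares" and $\Phi_\sigma$ as the distribution function of $f$. Then all the results above remain true. The proofs change only in Lemma 4, where the Lipschitz constant of $G$ becomes $f(0)$ and Chernoff's bound replaces the Gaussian tail bound for the sample mean.

## VI. CONCLUSIONS

For a known binary offset, Gaussian noise and $0<p<1/2$, the limit theorem of [1] follows from the uniform convergence of one counting function and two elementary properties of its limit. No further condition on $\mathcal F$ is needed. We have not addressed an unknown offset or more than two sensor types.

## APPENDIX

*Proof of Lemma 1.* (i) By (5), $\Delta(w)<0$ exactly when at least $w+1$ of the $\eta_i$ exceed $\frac12-x_w$. Since $Nx_w=w+\frac12$, this is the condition $g_N(x_w)>0$. Neither $\Delta(w)$ nor $g_N(x_w)$ is zero.

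(ii) From (3),

$$\frac{F_N(w)}N+\Big(x-\frac wN\Big)^2=x^2-\frac2N\sum_{j>N-w}\left(\eta_{[j]}+x-\tfrac12\right).$$

The right side is smallest when the sum consists of exactly the positive terms. Hence

$$L(x):=\min_{0\le w\le N}\Big[\frac{F_N(w)}N+\Big(x-\frac wN\Big)^2\Big]=x^2-\frac2N\sum_i\left(\eta_i+x-\tfrac12\right)_+ .$$

The first expression gives $L(\hat w/N)\le F_N(\hat w)/N\le L(x)$ for all $x$. The second shows that $L$ is continuous and that $L'=-2g_N$ except at finitely many points. Therefore $2\int_x^{\hat w/N}g_N=L(x)-L(\hat w/N)\ge0$. ∎

*Proof of Lemma 2.* (i) Put $b(u):=\Phi_\sigma(u-\frac12)-u$. Using $\Phi_\sigma(t)+\Phi_\sigma(-t)=1$, we can rewrite (8) as

$$g(p+u)=(1-p)\,b(u)-p\,b(-u). \tag{A.1}$$

The function $b$ is strictly convex on $(-\infty,\frac12]$, positive on $(-\infty,0]$, and zero at $\frac12$. Let $z\in(0,\frac12]$ be its smallest zero. By convexity, $b$ is strictly decreasing on $(-\infty,z]$ and nonpositive on $[z,\frac12]$. So the right side of (A.1) is

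- positive for $u\in[-\frac12,-z]$,
- strictly decreasing for $u\in[-z,z]$,
- negative for $u\in[z,\frac12]$.

Thus $g$ has exactly one zero $\bar\omega$ in $[p-\frac12,c]\supseteq[0,c]$, where it passes from positive to negative.

Since $g(p)=(1-2p)\,b(0)>0$, we have $\bar\omega>p$. Next, $\frac12-p$ is the convex combination of $p-\frac12$ and $\frac12$ with weight $\frac p{1-p}$ on the first point. Strict convexity gives $b(\frac12-p)<\frac p{1-p}\,b(p-\frac12)$. By (A.1) this says $g(\frac12)<0$, so $\bar\omega<\frac12$.

(ii) By the symmetry of the noise,

$$G(r)+G(-r)=(1-p)+p\,[\Phi_\sigma(1-r)+\Phi_\sigma(1+r)]\le1+p.$$

Hence $g(c+r)+g(c-r)=G(-r)+G(r)-(1+2p)\le-p$. ∎

*Proof of Proposition 3.* If $p=0$, then $F_\xi^{-1}(1-t)=-F_\xi^{-1}(t)$. Thus $\mathcal F(\omega)=\mathcal F(1-\omega)$ and (a) fails.

Let $p>0$. On $(0,1)$ we have $\mathcal F'(\omega)=2[c-\omega-F_\xi^{-1}(1-\omega)]$. This has the sign of $F_\xi(c-\omega)-(1-\omega)=-g(\omega)$. By Lemma 2(i), $\mathcal F$ is strictly decreasing on $[0,\bar\omega]$ and strictly increasing on $[\bar\omega,c]$. This proves (b) and identifies the point.

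It remains to prove (a) for $p>0$, a fact that neither Theorem 5 nor Corollary 6 uses. As in Lemma 1(ii),

$$\min_{0\le\omega\le1}\left[\mathcal F(\omega)+(x-\omega)^2\right]=x^2-2\int_0^1\left(F_\xi^{-1}(t)+x-c\right)_+dt,$$

and the right side has derivative $-2g(x)$. So any global minimum point $\omega^*$ of $\mathcal F$ satisfies $\int_x^{\omega^*}g\ge0$ for all $x$. If $\omega^*=c+s$ with $s>0$, the choice $x=c-s$ contradicts Lemma 2(ii). Hence $\omega^*\le c$, which forces $\omega^*=\bar\omega<\frac12$. This gives (a). ∎

*Proof of Lemma 4.* Let $G_N(t):=\frac1N|\{i:\xi_i>t\}|$ and $\bar\xi:=\frac1N\sum_i\xi_i$. Since $\eta_i=\xi_i-\bar\xi$, we have $g_N(x)=G_N(\bar\xi+\frac12-x)-x$. Since $G$ is $(1/\sigma)$-Lipschitz,

$$\sup|g_N-g|\le\sup|G_N-G|+|\bar\xi-p|/\sigma. \tag{A.2}$$

Take an integer $m\ge2$ such that $\alpha:=1/m$ satisfies $(3+2/\sigma)\alpha\le\varepsilon$, and define $t_1,\dots,t_{m-1}$ by $G(t_k)=k\alpha$. For large $N$ we have $|\mathbb EG_N(t)-G(t)|\le|p_N-p|\le\alpha$ for all $t$. Also $\bar\xi\sim\mathcal N(p_N,\sigma^2/N)$. By Hoeffding's inequality and the Gaussian tail bound, outside an event of probability at most $2me^{-2N\alpha^2}+2e^{-N\alpha^2/(2\sigma^2)}$,

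$$|G_N(t_k)-G(t_k)|\le2\alpha\ \text{ for all }k,\qquad|\bar\xi-p|\le2\alpha.$$

Both $G_N$ and $G$ are nonincreasing with values in $[0,1]$, so the first bound gives $\sup|G_N-G|\le3\alpha$. The right side of (A.2) is then at most $\varepsilon$. ∎

*Proof of Theorem 5.* Decreasing $\delta$ only strengthens the claims, so assume $\bar\omega+\delta\le\frac12$. By Lemma 2(i) and compactness, there is $\varepsilon\in(0,p/2)$ such that $|g(x)|>\varepsilon$ whenever $x\in[0,c]$ and $|x-\bar\omega|\ge\delta/2$. By Lemma 4, there are $J>0$ and $N_0\ge1/\delta$ such that, for $N\ge N_0$, the event $\sup|g_N-g|\le\varepsilon$ has probability at least $1-e^{-JN}$. Take $J_\delta:=\min\{J,(\log2)/N_0\}$, which makes the theorem trivial for $N<N_0$.

Now let $N\ge N_0$ and work on this event. Lemmas 1(i) and 2(i) give, for $0\le w<N$,

$$\Delta(w)<0\ \text{ if } x_w\le\bar\omega-\tfrac\delta2,\qquad\Delta(w)>0\ \text{ if }\bar\omega+\tfrac\delta2\le x_w\le c. \tag{A.3}$$

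(i) Let $w\le cN$ be a local minimum point. Then $\Delta(w)\ge0$, and either $w=0$ or $\Delta(w-1)\le0$. By (A.3),

$$x_w>\bar\omega-\tfrac\delta2,\qquad x_{w-1}<\bar\omega+\tfrac\delta2. \tag{A.4}$$

Thus $|w/N-\bar\omega|<\frac\delta2+\frac1{2N}\le\delta$. Since $c>\frac12$, this covers every $w\in S_N$.

(ii) Let $\hat w$ be a global minimum point. If $\hat w/N=c+s$ with $s>0$, then Lemmas 1(ii) and 2(ii) give

$$0\le\int_{c-s}^{c+s}g_N=\int_0^s[g_N(c+r)+g_N(c-r)]\,dr\le s(2\varepsilon-p)<0,$$

which is impossible. So $\hat w\le cN$, and the argument for (i) applies to $\hat w$. In particular $\hat w$ satisfies (A.4) and $\hat w/N\le\bar\omega+\delta\le\frac12$. Hence $\hat w\in S_N$.

(iii) Consider the sensor of rank $N-w$, and compare (4) with (6), using (A.3) and (A.4) for $\hat w$.

- If $x_w\le\bar\omega-\frac\delta2$, then $w<\hat w\le N/2$ and $\Delta(w)<0$. Both estimators return 1.
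- If $x_w\ge\bar\omega+\frac\delta2$, then $w\ge\hat w$. Moreover, either $w\ge N/2$, or $x_w\le\frac12$ and so $\Delta(w)>0$. Both estimators return 0.

At most $\delta N+1\le2\delta N$ values of $w$ remain, which proves the first bound. The second follows because $\hat\theta^{AML}-\hat\theta^{ML}=\frac1N\sum_i(\hat T_i^{ML}-\hat T_i^{AML})$. ∎

*Proof of Corollary 6.* By Proposition 3, condition (a) forces $p>0$, and the point in (b) is then the $\bar\omega$ of Lemma 2. Apply Theorem 5. ∎
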